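\documentclass[11pt]{article}
\usepackage{fullpage,bm,amsmath,amsthm,amssymb,cite}

\newtheorem{Fact}{Fact}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{H\!\!}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\prm}{\bm{\theta}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Equivariant Robust Estimators Can Make Primal-Dual\\ Resource Allocation Oscillate Without Any Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Resilient primal-dual algorithms for resource allocation compute prices from a robust estimate of the agents' average decision. They are known to reach a neighborhood of a regularized solution. We show that they need not converge, even when no channel is attacked. The result covers every deterministic, memoryless, translation-equivariant and locally bounded estimator that withstands a fraction $\alpha$ of outliers, in dimension at least three. Normalize the constraint gradients, and let the regularization $\upsilon$ be at most a small absolute constant times $\sqrt{\alpha}$. For any small, non-summable step sizes, we construct an instance with linear costs and two affine constraints on which every agent oscillates forever, from every initial state near zero. The amplitude is at least of order $\min\{1,\alpha/\upsilon\}$ times the diameter of the decision sets. For affine constraints in fixed dimension, this matches the known radius of the neighborhood. The threshold also has the right order: with smooth problem data and no attack, the trimmed mean gives linear convergence once $\upsilon$ exceeds a constant times $\sqrt{\alpha}$.
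\end{abstract}

\section{Introduction}

We study $N$ agents who share resources according to the problem
\begin{equation}\label{eq:prob}
\min_{\prm_i\in\Cset_i,\ i=1,\dots,N}\ \frac1N\sum_{i=1}^N U_i(\prm_i)
\qquad {\rm s.t.}\qquad
g_t\Big(\frac1N\sum_{i=1}^N\prm_i\Big)\le 0,\quad t=1,\dots,T.
\end{equation}
The costs $U_i$ and the constraints $g_t$ are convex and continuously differentiable on $\RR^d$. Each $\Cset_i$ is compact and convex, contains $\bm 0$, and has diameter at most $R$.

In the regularized primal-dual method \cite{koshal}, a coordinator averages the reported decisions and announces prices, and the iterates converge linearly. One falsified report can move the average arbitrarily far. Uribe, Wai and Alizadeh \cite{uribe} therefore replace the average by a robust estimator that tolerates a fraction $\alpha$ of compromised uplinks. They prove that the iterates approach a ball around a regularized solution. For their median-based estimator, affine constraints and regularization parameter $\upsilon$, the radius is ${\cal O}(\alpha R/\upsilon)$. Guarantees of the same form appear in the static attack model of \cite{turan} and, for decentralized networks, in \cite{wang}.

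Such a guarantee does not say what happens inside the ball. Prices that settle at slightly wrong values may be acceptable to an operator, while prices that swing forever may not be. One might expect the iterates to settle at least when all reports are truthful, or to do so with a better estimator or smaller steps. We show that these expectations fail for a broad class of estimators unless $\upsilon$ is at least of order $\sqrt\alpha$.

The standard lower bounds in Byzantine optimization \cite{bucketing,mixing} compare instances that the coordinator cannot distinguish. They bound the error of the output, and are compatible with convergence to a biased point. The examples in \cite{sundaram} of iterates that never settle use an active adversary. The closest work is by Boudou, Le Bars, Gupta and Bellet. They asked whether a robust aggregation rule can preserve co-coercivity \cite{boudou1}. They then showed that non-affine rules do not preserve the monotonicity of convex gradients, and identified a property of many practical rules that precludes last-iterate convergence in learning \cite{boudou2}. The qualitative link between non-affine aggregation and non-convergence is thus due to them. We treat an iteration that aggregates decisions, and we determine both the regularization needed to restore convergence and the size of the oscillation without it. To our knowledge, neither was known. Our proofs borrow two classical ideas: the stability of additive maps \cite{hyers}, and the relaxation oscillator built from a trigger with hysteresis \cite{vdp,schmitt}.

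We make three contributions. First, we prove that every estimator in our class [cf.~Section~\ref{sec:form}] reacts to some straight-line motion of a group of agents by moving sideways, with bounds that do not depend on the estimator [cf.~Section~\ref{sec:osc}]. Second, for $d\ge3$ and $\upsilon$ below a small multiple of $\sqrt\alpha$, we turn this reaction into a permanent oscillation of amplitude $\Omega(R\min\{1,\alpha/\upsilon\})$. Third, we prove that for smooth problems the trimmed mean converges when $\upsilon$ is above a larger multiple of $\sqrt\alpha$ [cf.~Section~\ref{sec:anal}].

\textbf{Notations}. We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean or spectral norm, and ${\cal P}_{\Cset}$ for the projection onto $\Cset$. For $\prm=(\prm_1,\dots,\prm_N)$ we set $\|\prm\|_N^2=\frac1N\sum_i\|\prm_i\|^2$. For a bounded real sequence, $\osc(x_k)=\limsup_k x_k-\liminf_k x_k$.

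\subsection{A Motivating Example}\label{sec:ex}

The estimator of \cite{uribe} averages, in each coordinate, the $(1-\alpha)N$ reports nearest to the median. Two capacity constraints suffice to destabilize it. Let $d=T=2$, $\alpha<1/4$, $\alpha'=\alpha/(1-\alpha)$ and $g_t(\bm x)=x_t-\alpha'$. There are two groups of $\alpha N$ agents, and all other agents have $\Cset_i=\{\bm 0\}$. Group $j$ chooses from the triangle with vertices $\bm 0$ and $\bm o_j\pm\om_j$, where
\[
\bm o_1=(10,2),\quad \om_1=(1,1)/\sqrt2,\qquad \bm o_2=(2,10),\quad \om_2=(1,-1)/\sqrt2 .
\]
Its cost is $-\ip{M\bm n_j+\lam^\circ+\upsilon\bm o_j}{\prm}$. Here $\lam^\circ=(\alpha'/\upsilon)(1,1)$, and $\bm n_j$ is the outer normal of the edge opposite $\bm0$. Prices at a fixed point are bounded independently of $M$. So for large $M$, every fixed point has group $j$ at a point $\bm o_j+s_j\om_j$ of that edge.

On these edges the estimator discards group 1 in the first coordinate and group 2 in the second. It returns $\alpha'(2+s_2/\sqrt2,\,2+s_1/\sqrt2)$. Put $S=s_1+{\rm i}s_2$ and $P=\ip{\om_1}{\lam-\lam^\circ}+{\rm i}\ip{\om_2}{\lam-\lam^\circ}$. With equal step sizes $\gamma$, the recursion \eqref{eq:alg} below reads, before projection,
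\[
S^+=(1-\gamma\upsilon)S-\gamma P,\qquad P^+=(1-\gamma\upsilon)P+\tfrac12\gamma\alpha'(1-{\rm i})S .
\]
The factor $1-{\rm i}$ shows that the estimator rotates the agents' response by $45^\circ$. At a fixed point, the dual equation gives ${\rm Re}(P\bar S)=\alpha'|S|^2/(2\upsilon)$, and the projected primal equation gives ${\rm Re}(P\bar S)\le0$. Hence $S=P=0$ is the only fixed point. The eigenvalues there are $1+\gamma(z-\upsilon)$ with $z^2=-\alpha'(1-{\rm i})/2$, and one root has ${\rm Re}\,z>0.32\sqrt{\alpha'}$. Thus, for $\upsilon\le0.32\sqrt\alpha$, the only fixed point is unstable for every $\gamma>0$.

This example uses the coordinate structure of one estimator and equal step sizes. Our main theorem needs neither.

\section{The Resilient Primal-dual Algorithm}

Let $F:(\RR^d)^N\to\RR^d$ be the coordinator's estimator. When no uplink is attacked, it computes $\widehat\prm^{(k)}=F(\prm_1^{(k)},\dots,\prm_N^{(k)})$. Starting from $\prm_i^{(0)}\in\Cset_i$ and $\lam^{(0)}\in\RR_+^T$, the updates are
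\begin{subequations}\label{eq:alg}
\begin{align}
\prm_i^{(k+1)}&={\cal P}_{\Cset_i}\Big(\prm_i^{(k)}-\gamma_k\Big(\nabla U_i(\prm_i^{(k)})+\upsilon\prm_i^{(k)}+\sum_{t=1}^T\lambda_t^{(k)}\nabla g_t(\widehat\prm^{(k)})\Big)\Big),\label{eq:primal}\\
\lambda_t^{(k+1)}&=\big[\lambda_t^{(k)}+\gamma_k'\big(g_t(\widehat\prm^{(k)})-\upsilon\lambda_t^{(k)}\big)\big]_+ .\label{eq:dual}
\end{align}
\end{subequations}
The choice $(\gamma_k,\gamma_k')=(\gamma/N,\gamma)$ gives \cite[Algorithm~3]{uribe} in the absence of an attack. The choice $\gamma_k=\gamma'_k$ is gradient descent-ascent on $\bm z=(\prm,\lam)$ in the norm $\|\bm z\|^2=\|\prm\|_N^2+\|\lam\|^2$. In this norm the gradient map of the regularized Lagrangian is $\upsilon$-strongly monotone. Throughout, $B$ is a bound on the norm of the Jacobian of $\bm g=(g_1,\dots,g_T)$.

\begin{Fact}\label{fact}
{\rm\cite[Lemma~2 and Theorem~1]{uribe}} Let the constraints be affine. Suppose that the regularized Lagrangian has saddle point $\bm z^\star$ and an $L_\Phi$-Lipschitz gradient map, and that $\widehat\prm^{(k)}$ is always within distance $E$ of the average decision. If $\gamma_k=\gamma_k'=\gamma<\upsilon/(2L_\Phi^2)$, then
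\[
\limsup_{k\to\infty}\|\bm z^{(k)}-\bm z^\star\|^2\le\frac{4/\upsilon+2\gamma}{\upsilon-2\gamma L_\Phi^2}\,B^2T^2E^2 .
\]
\end{Fact}

For $\alpha\le1/4$, the median-based estimator has $E={\cal O}(\alpha R\sqrt d)$ \cite[Proposition~2]{turan}. For fixed $d,T$ and small $\gamma$, the iterates therefore approach a ball of radius
\begin{equation}\label{eq:radius}
{\cal O}(B\alpha R/\upsilon).
\end{equation}
We use Fact~\ref{fact} only for comparison.

\section{Problem Formulation}\label{sec:form}

\textbf{Estimator Model.} Let $f=\alpha N$ be an integer with $1\le f<N/2$. The estimator is a fixed function of the current reports, and we assume the following about it.

\begin{Assumption}\label{ass:F}
{\rm(a)} $F(\bm0,\dots,\bm0)=\bm0$, and $F(\bm x_1+\bm v,\dots,\bm x_N+\bm v)=F(\bm x_1,\dots,\bm x_N)+\bm v$ for all $\bm x_i,\bm v$.
{\rm(b)} $F$ is bounded on bounded sets.
{\rm(c)} $F$ is bounded on the set of tuples with at most $f$ nonzero entries.
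\end{Assumption}

The average satisfies (a) and (b). Part (c) says that $f$ outliers cannot carry the estimate to infinity when all other reports agree. In other words, $F$ does not break down at a unanimous sample \cite{donoho}. We assume no error rate, continuity, scale equivariance or symmetry among agents. H\ref{ass:F} holds for the coordinate-wise median, the geometric median, the trimmed mean, and the median-based estimator of \cite{uribe,turan} with ties broken by index.

\textbf{Step Size Model.} The step sizes may be constant or diminishing, and their ratio is arbitrary. We set $\varepsilon=10^{-3}$ for the rest of the paper.

\begin{Assumption}\label{ass:step}
The numbers $\tau_k=\gamma_k\upsilon$ and $\sigma_k=\gamma_k'\upsilon$ lie in $(0,\varepsilon/25]$, and $\sum_k\tau_k=\sum_k\sigma_k=\infty$.
\end{Assumption}

We ask how small $\upsilon$ can be if some estimator satisfying H\ref{ass:F} is to make \eqref{eq:alg} converge on every instance.

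\section{Oscillation in Resilient Resource Allocation}\label{sec:osc}

When a group of agents moves in a direction $\om$, the average moves in the same direction. The first lemma shows that a robust estimate must sometimes move in a perpendicular direction $\bm n$ as well.

\begin{Lemma}\label{lem:side}
Let $d\ge2$ and assume H\ref{ass:F}. For every sufficiently large $D$, there are a set ${\cal M}\subset[N]$, points $\bm x_1,\dots,\bm x_N$ of norm at most $2D$, orthonormal vectors $\om,\bm n$, and numbers $\nu,\ell,\Lambda,\Delta$ with
\begin{equation}\label{eq:sizes}
0<\ell\le D,\qquad 1\le\Lambda\le\alpha^{-1/2},\qquad \Delta\ge\alpha\Lambda D/200,
\end{equation}
such that $\psi(s)=F\big((\bm x_i+s\om\,\bm1_{i\in{\cal M}})_{i\in[N]}\big)$ satisfies, for all $|s|\le\ell$,
\begin{equation}\label{eq:side}
\ip{\bm n}{\psi(\pm\ell)}=\nu\pm\Delta,\qquad
|\ip{\bm n}{\psi(s)}-\nu|\le(1+\varepsilon/2)\Delta,\qquad
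\|\psi(s)\|\le10^3\Lambda\Delta .
\end{equation}
\end{Lemma}

The idea is that a distant group of $f$ agents has almost no weight in the estimate, while the whole population has weight one. Hence weights fail to add when some two groups are merged, and this failure forces a sideways motion.

Now take a constraint whose normal is $\bm n$, tilted toward $-\om$ by an angle of order at most $1/\Lambda$. A rise in its price pushes ${\cal M}$ along $\om$. This lowers the true load, but it raises the estimated load, so the price rises further. The gain of this loop can be made of order $\Delta/(\Lambda\ell\upsilon^2)$, which by \eqref{eq:sizes} is at least of order $\alpha/\upsilon^2$. This is the source of the threshold $\sqrt\alpha$.

Positive feedback alone would hold ${\cal M}$ at one end of its segment. We release it through a second constraint, which responds to a common drift of all agents in a third direction. After rescaling, the two prices $p,\xi$, the drift $w$ and the position $q$ of ${\cal M}$ will obey
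\begin{equation}\label{eq:osc}
\begin{aligned}
p_{k+1}&=(1-\sigma_k)p_k+\sigma_ka_k, &\quad
w_{k+1}&=(1-\tau_k)w_k+\tau_k(-4p_k+e_k'),\\
\xi_{k+1}&=(1-\sigma_k)\xi_k+\sigma_k(w_k+e_k), &
q_{k+1}&={\cal P}_{[-\varepsilon,\varepsilon]}\big((1-\tau_k)q_k+\tau_k(p_k+\xi_k)\big).
\end{aligned}
\end{equation}
We call a solution of \eqref{eq:osc} \emph{admissible} if, for all $k\ge1$,
\begin{gather}
|p_k|\le2,\qquad|\xi_k|\le10,\qquad|w_k|\le9,\qquad|q_k|\le\varepsilon,\label{eq:box}\\
|e_k|,|e'_k|\le\varepsilon,\qquad|a_k|\le1+\varepsilon,\qquad |a_k\mp1|\le\varepsilon\ \text{ whenever }q_k=\pm\varepsilon .\label{eq:err}
\end{gather}
The input $a_k$ represents the estimator. Between the two ends of the segment it is arbitrary within its bound, which is why $F$ need not be continuous.

\begin{Lemma}\label{lem:inst}
Let $d\ge3$ and $0<\upsilon\le10^{-11}\sqrt\alpha$, and assume H\ref{ass:F} and H\ref{ass:step}. Take the data of Lemma~\ref{lem:side} for a sufficiently large $D$, and a unit vector $\bm u$ orthogonal to $\om$ and $\bm n$. There is an instance of \eqref{eq:prob} with linear costs, two affine constraints, $g_t(\bm0)<0$, $B=2$ and $R=60(D+\Delta/\upsilon)$, and there are points $\bm o_i$, with the following property. If $\|\lam^{(0)}\|\le1$ and $\|\prm_i^{(0)}\|\le1$ for all $i$, then for all $k\ge1$,
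\begin{equation}\label{eq:coord}
\prm_i^{(k)}=\bm o_i+\frac{\Delta w_k}{400\upsilon}\bm u+\frac{\ell q_k}{\varepsilon}\om\,\bm1_{i\in{\cal M}},\qquad
\lambda_1^{(k)}=\frac{\Delta(p_k+2)}{\upsilon},\qquad
\lambda_2^{(k)}=\frac{\Delta(\xi_k+10)}{4\cdot10^4\,\upsilon},
\end{equation}
for an admissible solution of \eqref{eq:osc} with $q_1=\varepsilon$, $w_1=-9$ and $\xi_1\le-9$.
\end{Lemma}

\begin{Lemma}\label{lem:cycle}
Assume H\ref{ass:step}. Every admissible solution of \eqref{eq:osc} with $q_1=\varepsilon$, $w_1\le-0.9$ and $\xi_1\le-0.1$ has $\osc(w_k)\ge1.8$ and $\osc(p_k)\ge0.24$.
\end{Lemma}

\subsection{Convergence Analysis}\label{sec:anal}

The three lemmas give our lower bound.

\begin{Theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $d\ge3$, $B>0$ and $0<\upsilon\le cB\sqrt\alpha$, and assume H\ref{ass:F} and H\ref{ass:step}. Then there are a number $R>0$, a unit vector $\bm u$, and an instance of \eqref{eq:prob} with linear costs, sets $\Cset_i\ni\bm0$ of diameter at most $R$, and two affine constraints with Jacobian norm at most $B$ and $g_t(\bm0)<0$, on which every attack-free run of \eqref{eq:alg} with $\|\lam^{(0)}\|\le1$ and $\max_i\|\prm_i^{(0)}\|\le1$ satisfies
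\begin{equation}\label{eq:main}
\min\Big\{\osc\big(\lambda_1^{(k)}\big),\ \min_{i\in[N]}\osc\big(\ip{\bm u}{\prm_i^{(k)}}\big)\Big\}\ \ge\ cR\,\min\Big\{1,\frac{B\alpha}{\upsilon}\Big\}.
\end{equation}
The instance depends on the step sizes only through a lower bound on $\gamma_0$.
\end{Theorem}

Any ball that attracts these iterates has radius at least half of the right side of \eqref{eq:main}, wherever it is centered. For $B\alpha\le\upsilon\le cB\sqrt\alpha$ and fixed $d$, the radius \eqref{eq:radius} is therefore optimal up to a constant factor among all estimators satisfying H\ref{ass:F}. For $\upsilon\le B\alpha$ in the range of the theorem, every agent travels a constant fraction of $R$ infinitely often. Smaller steps slow the oscillation but do not lower the bound. With the plain average and small constant steps, the algorithm converges linearly on the same instance \cite{koshal}.

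The proof gives $c=10^{-12}$, which we have not tried to optimize. Section~\ref{sec:ex} shows that instability appears at a moderate constant for the estimator of \cite{uribe}.

For the converse we use the trimmed mean, which in each coordinate averages the reports left after deleting the $f$ largest and the $f$ smallest (see, e.g., \cite{yin}).

\begin{Theorem}\label{thm:upper}
Let $\alpha\le1/4$ and let $F$ be the trimmed mean. Suppose that each $\nabla U_i$ is Lipschitz on $\Cset_i$, and that on $\RR^d$ each $\nabla g_t$ is $L$-Lipschitz and the Jacobian of $\bm g$ has norm at most $B$. Put $\Gamma=\max_t\max_{\bm x\in[-R,R]^d}[g_t(\bm x)]_+$. If
\begin{equation}\label{eq:suff}
\upsilon>\big(B+\sqrt{2LT\Gamma}\big)\sqrt\alpha ,
\end{equation}
then for all sufficiently small constant step sizes $\gamma,\gamma'$, the attack-free recursion \eqref{eq:alg} has a unique fixed point and converges to it linearly from every initial state.
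\end{Theorem}

For affine constraints, \eqref{eq:suff} reads $\upsilon>B\sqrt\alpha$. So for $d\ge3$, smooth costs and affine constraints, the least regularization at which some estimator satisfying H\ref{ass:F} guarantees convergence for small steps is $\Theta(B\sqrt\alpha)$. This much regularization is costly. At a fixed point, a constraint with a positive price has $g_t(\widehat\prm)=\upsilon\lambda_t$. For prices of order one this excess is at least of order $\sqrt\alpha$, whereas the safety margin in \cite[Lemma~1]{uribe} is of order $\alpha$.

\textbf{Strongly Convex Costs.} Suppose that \eqref{eq:primal} and \eqref{eq:dual} use different parameters $\upsilon_{\rm p},\upsilon_{\rm d}>0$. Dividing $\lam$ and all $U_i$ by $\sqrt{\upsilon_{\rm p}/\upsilon_{\rm d}}$ gives \eqref{eq:alg} with $\upsilon=\sqrt{\upsilon_{\rm p}\upsilon_{\rm d}}$, $\tau_k=\gamma_k\upsilon_{\rm p}$ and $\sigma_k=\gamma'_k\upsilon_{\rm d}$. The threshold is thus $\upsilon_{\rm p}\upsilon_{\rm d}=\Theta(B^2\alpha)$. Adding $\frac\mu2\|\prm\|^2$ to every cost amounts to taking $\upsilon_{\rm p}=\mu+\upsilon$. Hence convergence can fail even when every cost has Hessian $\mu\bm I$, provided that $\upsilon(\mu+\upsilon)\le c^2B^2\alpha$. The same substitution covers the static attack algorithm of \cite{turan}. For affine constraints, it amounts to taking $\upsilon_{\rm d}=\upsilon/(1-\alpha)$, rescaling the dual step and shifting the capacities.

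\section{Conclusions}

We showed that in dimension at least three, the neighborhood in the analysis of resilient primal-dual methods reflects actual motion of the iterates. For every estimator satisfying H\ref{ass:F}, truthful agents can sustain this motion when $\upsilon$ is below a small multiple of $B\sqrt\alpha$. For affine constraints, the threshold and the amplitude are both of the optimal order.

The lower bound concerns the iterates themselves, and we make no claim about their running averages. It leaves open $d\le2$ and estimators that use randomness or memory, including the randomized second estimator of \cite{uribe}. It also relies on equivariance. A coordinator who knows the sets $\Cset_i$ can project each report onto its set and then average. This rule falls outside H\ref{ass:F} and preserves attack-free convergence, but its error under attack can be of order $\alpha R$ even when the trustworthy agents agree exactly.

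\appendix

\section{Proof of Lemma~\ref{lem:side}}

Let $K$ bound $\|F\|$ on the set in H\ref{ass:F}(c), and let $D\ge8K/\alpha$ be positive. Replacing $F$ by $F(D\,\cdot)/D$, we may assume $D=1$ and $K\le\alpha/8$. Let $\bm e_1,\bm e_2$ be the first two coordinate vectors. Define the weight of ${\cal G}\subset[N]$ by
\[
W({\cal G})=\ip{\bm e_1}{F((\bm e_1\bm1_{i\in{\cal G}})_{i})}.
\]
Then $W([N])=1$ by H\ref{ass:F}(a), and $|W({\cal G})|\le\alpha/8$ whenever $|{\cal G}|\le f$.

\emph{Step 1: two groups whose weights do not add.} Put $h(\rho)=\rho-\frac12\sqrt{\alpha\rho}$, and note that $h(\rho)\ge\alpha/8$ for $\rho\ge\alpha/2$. Choose a smallest set ${\cal G}$ with $|{\cal G}|>f$ and $|W({\cal G})|\ge h(|{\cal G}|/N)$. One exists because $[N]$ qualifies. Split it into ${\cal G}_1,{\cal G}_2$ with sizes differing by at most one. Write $\rho=|{\cal G}|/N$ and $\rho_j=|{\cal G}_j|/N$, so that $\rho_j\ge\max\{\alpha/2,\rho/3\}$.

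We have $|W({\cal G}_j)|\le h(\rho_j)$. This follows from minimality if $|{\cal G}_j|>f$, and from the bound $\alpha/8$ otherwise. Since $\sqrt{1/3}+\sqrt{2/3}>11/8$,
\begin{equation}\label{eq:gap}
|W({\cal G})-W({\cal G}_1)-W({\cal G}_2)|\ge\tfrac12\sqrt\alpha\,\big(\sqrt{\rho_1}+\sqrt{\rho_2}-\sqrt\rho\big)\ge\tfrac3{16}\sqrt{\alpha\rho}.
\end{equation}

\emph{Step 2: maps with little sideways motion are nearly dilations.} Let $\Psi(\bm x,\bm y)$ be the value of $F$ when ${\cal G}_1$ reports $\bm x$, ${\cal G}_2$ reports $\bm y$, and all others report $\bm0$. On the square $Q=[0,1]\bm e_1+[0,1]\bm e_2$, consider the four maps
\[
\psi_1=\Psi(\cdot,\bm0),\qquad\psi_2=\Psi(\cdot,\bm e_1),\qquad\psi_3=\Psi(\bm0,\cdot),\qquad\psi_4=\Psi(\bm e_2,\cdot).
\]
Let $\zeta$ be the supremum of $\ip{\bm n}{\psi_j(\bm x)-\psi_j(\bm y)}$ over all $j$, all distinct $\bm x,\bm y\in Q$, and all unit vectors $\bm n\in\RR^d$ orthogonal to $\bm x-\bm y$. It is finite by H\ref{ass:F}(b).

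Put $A_j=\ip{\bm e_1}{\psi_j(\bm e_1)-\psi_j(\bm0)}$ and $\chi_j(\bm x)=\psi_j(\bm x)-\psi_j(\bm0)-A_j\bm x$. Then $\chi_j(\bm0)=\bm0$ and $\|\chi_j(\bm e_1)\|\le\zeta$. Recall that the exterior product is bilinear, and that $\|\bm a\wedge\bm b\|$ equals $\|\bm b\|$ times the length of the component of $\bm a$ orthogonal to $\bm b$. As $Q$ has diameter $\sqrt2$,
\[
\|\chi_j(\bm x)\wedge(\bm x-\bm y)\|\le\sqrt2\,\big(\zeta+\|\chi_j(\bm y)\|\big),\qquad\bm x,\bm y\in Q .
\]
Also $\|\bm a\|\le\|\bm a\wedge\bm e_1\|+\|\bm a\wedge\bm e_2\|$ for every $\bm a$. Taking $(\bm x,\bm y)=(\bm e_2,\bm e_1)$ and using $\|\chi_j(\bm e_2)\wedge\bm e_2\|\le\zeta$, we get
\begin{equation}\label{eq:e2}
\|\chi_j(\bm e_2)\|\le(2+2\sqrt2)\zeta\le5\zeta .
\end{equation}
For general $\bm x$, take $\bm y=\bm0,\bm e_1,\bm e_2$ and subtract. This gives $\|\chi_j(\bm x)\wedge\bm e_1\|\le3\sqrt2\zeta$ and $\|\chi_j(\bm x)\wedge\bm e_2\|\le7\sqrt2\zeta$, so
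\begin{equation}\label{eq:dil}
\|\chi_j(\bm x)\|\le15\zeta,\qquad\bm x\in Q.
\end{equation}

\emph{Step 3: a lower bound on $\zeta$.} The following mixed difference of $\Psi$ can be written in two ways:
\[
\bm r=[\psi_2(\bm e_2)-\psi_2(\bm0)]-[\psi_1(\bm e_2)-\psi_1(\bm0)]
=[\psi_4(\bm e_1)-\psi_4(\bm0)]-[\psi_3(\bm e_1)-\psi_3(\bm0)].
\]
The first form gives $|\ip{\bm e_1}{\bm r}|\le2\zeta$, so the second gives $|A_4-A_3|\le2\zeta$. The second form gives $|\ip{\bm e_2}{\bm r}|\le2\zeta$, so the first and \eqref{eq:e2} give $|A_2-A_1|\le12\zeta$. Now $A_1=W({\cal G}_1)$, $A_3=W({\cal G}_2)$ and $A_2=W({\cal G})-W({\cal G}_2)$. By \eqref{eq:gap},
\[
\zeta\ge\sqrt{\alpha\rho}/64 .
\]
Moreover, $|A_j|\le\rho+12\zeta$ for all $j$. By \eqref{eq:dil}, $\|\psi_j(\bm x)-\psi_j(\bm0)\|\le2\rho+32\zeta$ on $Q$. Each $\psi_j(\bm0)$ equals $\bm0$, $\psi_3(\bm e_1)$ or $\psi_1(\bm e_2)$. Hence $\|\psi_j\|\le4\rho+64\zeta$ on $Q$.

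\emph{Step 4: the segment.} Choose $j$, distinct $\bm y_+,\bm y_-\in Q$, and a unit vector $\bm n\perp\bm y_+-\bm y_-$ with
\[
2\Delta:=\ip{\bm n}{\psi_j(\bm y_+)-\psi_j(\bm y_-)}\ge\zeta/(1+\varepsilon/4).
\]
Write $\bm y_\pm=\bm y_0\pm\ell\om$ with $\|\om\|=1$, so that $0<\ell\le1$. Let ${\cal M}$ be the group that moves in $\psi_j$, and let $(\bm x_i)$ be the reports defining $\psi_j(\bm y_0)$. These lie in $Q$, and $\psi(s)=\psi_j(\bm y_0+s\om)$. Let $\nu$ be the average of the two numbers $\ip{\bm n}{\psi(\pm\ell)}$.

For $|s|\le\ell$, the number $\ip{\bm n}{\psi(s)}$ is within $\zeta$ of both $\nu+\Delta$ and $\nu-\Delta$. It is therefore within $\zeta-\Delta\le(1+\varepsilon/2)\Delta$ of $\nu$. Finally set $\Lambda=\sqrt{\rho/\alpha}\in[1,\alpha^{-1/2}]$. Then $\Delta\ge\zeta/3\ge\alpha\Lambda/192$, so $\rho=\alpha\Lambda^2\le192\Lambda\Delta$. This gives $\|\psi(s)\|\le4\rho+64\zeta\le960\Lambda\Delta$. \qed

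\section{Proof of Lemma~\ref{lem:inst}}

\emph{Step 1: the instance.} Let $\beta=10^{-2}$. Take $D\ge1$ so large that Lemma~\ref{lem:side} applies, that $\|F\|\le D$ whenever all reports have norm at most one, and that $\beta^2\Delta/(4\upsilon)\ge1$. The last condition can be met because $\Delta\ge\alpha D/200$. Set
\[
\kappa=\beta\upsilon,\qquad\phi_1=\frac{\upsilon^2\ell}{\varepsilon\Delta},\qquad\phi_2=\frac{4\phi_1}{\beta^2},\qquad Y=\frac{\beta\Delta}{4\upsilon},\qquad Z=10\Big(D+\frac\Delta\upsilon\Big).
\]
By \eqref{eq:sizes}, $\phi_2\le8\cdot10^9\upsilon^2/(\alpha\Lambda)$ and $\upsilon\Lambda\le10^{-11}$. Hence
\begin{equation}\label{eq:small}
\kappa,\ \phi_1,\ \phi_2\le10^{-12}/\Lambda .
\end{equation}
Let $\bm o=Z(\bm n-\om+\bm u)$ and $\bm o_i=\bm o+\bm x_i$. The constraints are
\[
\begin{aligned}
g_1(\bm x)&=\ip{\bm v_1}{\bm x-\bm o}-\nu+2\Delta,&\qquad\bm v_1&=\bm n-\phi_1\om+\kappa\bm u,\\
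g_2(\bm x)&=\ip{\bm v_2}{\bm x-\bm o}+\tfrac52\beta^2\Delta,&\bm v_2&=-\phi_2\om+\kappa\bm u .
\end{aligned}
\]
Their Jacobian has norm at most $2$. The set $\Cset_i$ is the convex hull of $\bm0$ and the face
\[
{\cal F}_i=\{\bm o_i+y\bm u+s\om\,\bm1_{i\in{\cal M}}:\ |y|\le9Y,\ |s|\le\ell\}.
\]
Every $\bm x\in{\cal F}_i$ has $\|\bm x\|\le3Z$ and $\ip{\bm n}{\bm x}\ge Z/2$. In particular, $\Cset_i$ has diameter at most $6Z=R$. The costs are
\[
U_i(\prm)=-\ip{M\bm n+\bm\pi^\circ+\upsilon\bm o_i}{\prm},\qquad
\bm\pi^\circ=\frac\Delta\upsilon\Big(2\bm v_1+\frac52\beta^2\bm v_2\Big),\qquad M\ge6Z\Big(1+\frac6{\gamma_0}\Big).
\]
For $\|\bm x\|\le D$, using $|\nu|\le10^3\Lambda\Delta$, we have
\begin{equation}\label{eq:slater}
g_1(\bm x)\le2D-Z+(10^3\Lambda+2)\Delta<0,\qquad g_2(\bm x)\le-(\phi_2+\kappa)(Z-D)+\tfrac52\beta^2\Delta<0 .
\end{equation}
In particular, $g_t(\bm0)<0$.

\emph{Step 2: the primal update.} Define $p_k,\xi_k$ from $\lam^{(k)}$ by \eqref{eq:coord}, also for $k=0$. Suppose that $|p_k|\le2$ and $|\xi_k|\le10$. The vector
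\[
\bm\pi_k=\lambda_1^{(k)}\bm v_1+\lambda_2^{(k)}\bm v_2-\bm\pi^\circ=\frac\Delta\upsilon\Big(p_k\bm v_1+\frac{\beta^2}4\xi_k\bm v_2\Big)
\]
then satisfies $\|\bm\pi_k\|\le Z$ and
\begin{equation}\label{eq:force}
-\gamma_k\ip{\bm u}{\bm\pi_k}=\tau_kY(-4p_k-\beta^2\xi_k),\qquad-\gamma_k\ip{\om}{\bm\pi_k}=\tau_k\frac\ell\varepsilon(p_k+\xi_k).
\end{equation}
Update \eqref{eq:primal} projects $\bm b+\gamma_kM\bm n$ onto $\Cset_i$, where $\bm b=(1-\tau_k)\prm_i^{(k)}+\tau_k\bm o_i-\gamma_k\bm\pi_k$.

We claim that the result is $\bm b^+={\cal P}_{{\cal F}_i}(\bm b)$ if $k=0$ or $\prm_i^{(k)}\in{\cal F}_i$. In the first case $\|\bm b-\bm b^+\|\le6Z+\gamma_0Z$, and in the second $\|\bm b-\bm b^+\|\le\gamma_kZ$. In both, $6\|\bm b-\bm b^+\|\le\gamma_kM$. It suffices to check that
\[
\ip{\bm b+\gamma_kM\bm n-\bm b^+}{\bm x-\bm b^+}\le0\qquad\text{for }\bm x\in{\cal F}_i\cup\{\bm0\}.
\]
For $\bm x\in{\cal F}_i$ this holds because $\bm n$ is orthogonal to the face. For $\bm x=\bm0$ the left side is at most $3Z\|\bm b-\bm b^+\|-\gamma_kMZ/2\le0$. This proves the claim. Note that projecting onto ${\cal F}_i$ clips the $\bm u$ and $\om$ coordinates separately.

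\emph{Step 3: the first iteration.} We have $\|\widehat\prm^{(0)}\|\le D$, so \eqref{eq:slater} gives $0\le\lambda_t^{(1)}\le\lambda_t^{(0)}\le1$. Hence $p_k\in[-2,-1]$ and $\xi_k\in[-10,-9]$ for $k=0,1$. Also
\[
\ip{\om}{\prm_i^{(0)}-\bm o_i}\ge Z-3D,\qquad\ip{\bm u}{\prm_i^{(0)}-\bm o_i}\le-(Z-3D),
\]
while the two quantities in \eqref{eq:force} are at most $Y$ and $D/2$ in absolute value. It follows that $\ip{\om}{\bm b-\bm o_i}>\ell$ and $\ip{\bm u}{\bm b-\bm o_i}<-9Y$. So \eqref{eq:coord} and \eqref{eq:box} hold at $k=1$, with $q_1=\varepsilon$ and $w_1=-9$.

\emph{Step 4: induction.} Assume \eqref{eq:coord} and \eqref{eq:box} at some $k\ge1$, and put $s=\ell q_k/\varepsilon$. By H\ref{ass:F}(a), $\widehat\prm^{(k)}=\bm o+Yw_k\bm u+\psi(s)$. Since $\kappa Y=\beta^2\Delta/4$,
\[
g_1(\widehat\prm^{(k)})=\Delta(a_k+2),\qquad g_2(\widehat\prm^{(k)})=\tfrac14\beta^2\Delta\,(w_k+e_k+10),
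\]
where
\[
a_k=\frac{\ip{\bm n}{\psi(s)}-\nu}{\Delta}+\frac{\ip{\bm v_1-\bm n}{\psi(s)}}{\Delta}+\frac{\beta^2w_k}4,\qquad e_k=\frac{4\ip{\bm v_2}{\psi(s)}}{\beta^2\Delta}.
\]
Put $e'_k=-\beta^2\xi_k$. By \eqref{eq:side} and \eqref{eq:small}, both $|\ip{\bm v_1-\bm n}{\psi(s)}|$ and $|\ip{\bm v_2}{\psi(s)}|$ are at most $2\cdot10^{-9}\Delta$. Also $\beta^2|w_k|/4\le\varepsilon/4$ and $|e_k'|\le\varepsilon$. Together with \eqref{eq:side}, these bounds give \eqref{eq:err}.

Both constraint values are positive, so the projection in \eqref{eq:dual} is inactive. This yields the equations for $p$ and $\xi$ in \eqref{eq:osc}. Step 2 and \eqref{eq:force} yield those for $w$ and $q$; no clipping of $w$ occurs because $|-4p_k+e'_k|\le9$. Finally, $p_{k+1}$, $\xi_{k+1}$ and $w_{k+1}$ are convex combinations of numbers obeying the respective bounds in \eqref{eq:box}. This completes the induction. \qed

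\section{Proof of Lemma~\ref{lem:cycle}}

Write $m_k=p_k+\xi_k$. By H\ref{ass:step}, \eqref{eq:box} and \eqref{eq:err}, both $m_k$ and $w_k$ change by at most $\varepsilon$ in one iteration. Suppose that
\begin{equation}\label{eq:start}
q_{k_0}=\varepsilon,\qquad w_{k_0}\le-0.9,\qquad\xi_{k_0}\le-0.1 .
\end{equation}
We will find $k_2>k_0$ with
\begin{equation}\label{eq:end}
q_{k_2}=-\varepsilon,\qquad w_{k_2}\ge0.9,\qquad\xi_{k_2}\ge0.1,\qquad p_{k_2}\le-0.12 .
\end{equation}
Admissibility is preserved when all signs are reversed. The argument can therefore be repeated forever with alternating signs, which proves the lemma.

\emph{Step 1: $q$ crosses the interval.} Let $k_1$ be the first index after $k_0$ with $q_{k_1}=-\varepsilon$ and $m_{k_1}\le-\varepsilon$, or $\infty$ if there is none. For $k_0\le k<k_1-1$ we claim that
\[
q_{k+1}\le(1-\tau_k)q_k+\tau_k(m_k+\varepsilon).
\]
If $q_{k+1}>-\varepsilon$, the projection did not increase its argument, and the claim follows. Otherwise $m_{k+1}>-\varepsilon$ by the definition of $k_1$. Then $m_k+\varepsilon>-\varepsilon$, so the right side is at least $-\varepsilon=q_{k+1}$.

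Put $z_k=w_k+4q_k$. The terms in $p_k$ cancel, and for the same $k$ we obtain
\[
z_{k+1}\le(1-\tau_k)z_k+\tau_k(4\xi_k+5\varepsilon),\qquad
\xi_{k+1}\le(1-\sigma_k)\xi_k+\sigma_k(z_k+5\varepsilon).
\]
These inequalities do not involve $a_k$. Let $r\ge0.1$, and consider the condition
\begin{equation}\label{eq:cone}
z_k\le-2r,\qquad\xi_k\le-r .
\end{equation}
It implies $4\xi_k+5\varepsilon\le-3.9r$ and $z_k+5\varepsilon\le-1.9r$. So once it holds, it persists up to index $k_1-1$. By \eqref{eq:start} it holds at $k_0$ with $r=0.1$.

If $k_1=\infty$, the divergence of $\sum\tau_k$ and $\sum\sigma_k$ shows that \eqref{eq:cone} eventually holds with $1.5r$ in place of $r$. Repeating this contradicts \eqref{eq:box}. Hence $k_1<\infty$, and $w_{k_1}\le z_{k_1-1}+5\varepsilon<0$.

\emph{Step 2: $q$ waits at the far end.} Let $k_2$ be the first index after $k_1$ with $m_{k_2}>-\varepsilon$, or $\infty$ if there is none. For $k_1\le k\le k_2$ we have $q_k=-\varepsilon$, and so $a_k\le-1+\varepsilon$. If $k_2=\infty$, then in turn
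\[
\limsup p_k\le-1+\varepsilon,\qquad\liminf w_k\ge4-5\varepsilon,\qquad\liminf\xi_k\ge4-6\varepsilon .
\]
As $p_k\ge-2$, this makes $m_k$ eventually positive, a contradiction. So $k_2<\infty$.

The number $m_{k_2}>-\varepsilon$ is a convex combination of $m_{k_2-1}\le-\varepsilon$ and $a_{k_2-1}+w_{k_2-1}+e_{k_2-1}$. Thus $w_{k_2-1}>1-3\varepsilon$ and $w_{k_2}>0.9$. Since $w_{k_1}<0$, there is $j\in[k_1,k_2)$ with $w_j\le1/2<w_{j+1}$. This forces $-4p_j+e_j'>1/2$, so $p_j<-0.12$. The inequality $p_k<-0.12$ persists up to $k_2$, because $a_k\le-1+\varepsilon$. Finally $\xi_{k_2}=m_{k_2}-p_{k_2}>0.12-\varepsilon$. This proves \eqref{eq:end}. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Take $c=10^{-12}$. Multiplying $U_i$, $g_t$ and $\upsilon$ by a common positive factor, and dividing the step sizes by it, changes neither \eqref{eq:alg}, nor H\ref{ass:step}, nor $\upsilon/B$. We may therefore assume $B=2$, so that $\upsilon\le10^{-11}\sqrt\alpha$.

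Use the instance of Lemma~\ref{lem:inst}. It depends on the step sizes only through the lower bound on $M$. Lemma~\ref{lem:cycle} and \eqref{eq:coord} give
\[
\osc\big(\ip{\bm u}{\prm_i^{(k)}}\big)\ge0.0045\,\Delta/\upsilon\quad\text{for all }i,\qquad\osc\big(\lambda_1^{(k)}\big)\ge0.24\,\Delta/\upsilon .
\]
By \eqref{eq:sizes}, $D\le200\Delta/\alpha$. Hence $R=60(D+\Delta/\upsilon)\le12060\,(\Delta/\upsilon)\max\{1,\upsilon/\alpha\}$. All these oscillations are therefore at least $10^{-7}R\min\{1,2\alpha/\upsilon\}$, which implies \eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:upper}}

\emph{Step 1: the trimmed mean is a small perturbation of the average.} Let ${\cal E}(\prm)=F(\prm)-\frac1N\sum_i\prm_i$. Each coordinate of ${\cal E}$ is a linear combination of the sorted reports in that coordinate. The $2f$ extreme coefficients equal $-1/N$, and the others equal $1/(N-2f)-1/N$. Their squares sum to $1/(N-2f)-1/N\le4\alpha/N$. Sorting is nonexpansive in the Euclidean norm. Applying the Cauchy--Schwarz inequality and summing over coordinates, we obtain
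\begin{equation}\label{eq:lip}
\|{\cal E}(\prm)-{\cal E}(\prm')\|\le2\sqrt\alpha\,\|\prm-\prm'\|_N .
\end{equation}

\emph{Step 2: strong monotonicity.} Let $\bm J$ be the Jacobian of $\bm g$, and define
\[
\bm\Phi(\bm z)=\Big(\big(\nabla U_i(\prm_i)+\upsilon\prm_i+\bm J(F(\prm))^\top\lam\big)_{i},\ \upsilon\lam-\bm g(F(\prm))\Big).
\]
We use the inner product associated with $\|\bm z\|^2=\|\prm\|_N^2+\|\lam\|^2$. Let ${\cal Z}=\prod_i\Cset_i\times[0,\Gamma/\upsilon]^T$. Take $\bm z\in\prod_i\Cset_i\times\RR_+^T$ and $\bm z'\in{\cal Z}$, and put
\[
\bm x=F(\prm),\quad\bm x'=F(\prm'),\quad\bm\delta={\cal E}(\prm)-{\cal E}(\prm'),\quad\bm\pi=\bm J(\bm x)^\top\lam-\bm J(\bm x')^\top\lam' .
\]
By convexity of the costs,
\[
\ip{\bm\Phi(\bm z)-\bm\Phi(\bm z')}{\bm z-\bm z'}\ge\upsilon\|\bm z-\bm z'\|^2+V-\ip{\bm\pi}{\bm\delta},
\]
where
\[
\begin{aligned}
V&=\ip{\bm\pi}{\bm x-\bm x'}-\ip{\lam-\lam'}{\bm g(\bm x)-\bm g(\bm x')}\\
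&=\ip{\lam}{\bm g(\bm x')-\bm g(\bm x)-\bm J(\bm x)(\bm x'-\bm x)}+\ip{\lam'}{\bm g(\bm x)-\bm g(\bm x')-\bm J(\bm x')(\bm x-\bm x')}.
\end{aligned}
\]
Both terms on the last line are nonnegative. The function $\ip{\lam'}{\bm g}$ is convex, and its gradient is $L'$-Lipschitz with $L'=LT\Gamma/\upsilon$. So the second term is at least $\|\bm y\|^2/(2L')$, where $\bm y=(\bm J(\bm x)-\bm J(\bm x'))^\top\lam'$; if $L'=0$, then $\bm y=\bm0$. Since $\bm\pi=\bm J(\bm x)^\top(\lam-\lam')+\bm y$, we get
\[
V-\ip{\bm\pi}{\bm\delta}\ge-B\|\lam-\lam'\|\,\|\bm\delta\|-\tfrac12L'\|\bm\delta\|^2 .
\]
By \eqref{eq:lip},
\[
\ip{\bm\Phi(\bm z)-\bm\Phi(\bm z')}{\bm z-\bm z'}\ge\mu_0\|\bm z-\bm z'\|^2,\qquad\mu_0=\upsilon-B\sqrt\alpha-\frac{2\alpha LT\Gamma}{\upsilon},
\]
and $\mu_0>0$ by \eqref{eq:suff}. The same decomposition of $\bm\pi$, together with the Lipschitz continuity of $F$, $\bm g$ and $\nabla U_i$, gives $\|\bm\Phi(\bm z)-\bm\Phi(\bm z')\|\le L_0\|\bm z-\bm z'\|$. The constant $L_0$ does not depend on $\bm z$ or $\bm z'$.

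\emph{Step 3: contraction.} Let $\gamma,\gamma'\le\min\{\mu_0/L_0^2,1/\upsilon\}$, and put $\|\bm z\|_*^2=\|\prm\|_N^2/\gamma+\|\lam\|^2/\gamma'$. Let ${\cal T}$ denote one iteration of \eqref{eq:alg}. The projections are nonexpansive, so
\[
\begin{aligned}
\|{\cal T}\bm z-{\cal T}\bm z'\|_*^2
&\le\|\bm z-\bm z'\|_*^2-\big(2\mu_0-\max\{\gamma,\gamma'\}L_0^2\big)\|\bm z-\bm z'\|^2\\
&\le\big(1-\mu_0\min\{\gamma,\gamma'\}\big)\|\bm z-\bm z'\|_*^2 .
\end{aligned}
\]
The trimmed mean of feasible decisions lies in $[-R,R]^d$, and $\gamma'\upsilon\le1$. Hence ${\cal T}$ maps ${\cal Z}$ into itself, and it has a fixed point there by Banach's theorem. Taking this point as $\bm z'$ proves linear convergence from every initial state, and therefore uniqueness. \qed

\end{document}
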